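\documentclass[a4paper,12pt]{amsart}
\usepackage{natbib,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\fw}{fw}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Cost of Selection in Error AMP Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The independencies of an AMP chain graph (CG) can be explained by a directed and acyclic graph (DAG) with deterministic error nodes and selection bias. We ask how much of the population such an explanation must discard in order to produce a given Gaussian distribution. Our lower bounds apply to every DAG, whatever its size, hidden state spaces and deterministic relationships. They hold for the CGs in which every cycle has either no undirected edge or at least four. We will show that selection is unavoidable as soon as there is an undirected cycle. For diagonally dominant and weakly correlated errors, we will show that the negative logarithm of the best selection probability is, up to constant factors, the least total absolute partial correlation that must be removed to break all the undirected cycles. Finally, we will show that the DAG obtained from the error AMP CG attains the optimal exponent as the individual partial correlations tend to zero. For instance, there are well-conditioned distributions over $n$ variables whose best explanation keeps a fraction $2^{-n+o(n)}$ of the population.
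\end{abstract}

\maketitle

\section{Introduction}

Chain graphs (CGs) combine directed and undirected edges in one independence model. Under the AMP interpretation \citep{AMP,LPM}, a regular Gaussian distribution that is Markovian wrt a CG is a system of linear equations. The directed edges give the regressors, and the undirected edges give the nonzero partial correlations between the errors. \citet{P13} turned the errors into nodes, which produces an error AMP (EAMP) CG, and then replaced each undirected edge with a selection node. The outcome is a directed and acyclic graph (DAG) $G''$ with deterministic nodes that is Markov equivalent to the CG under marginalization and conditioning. This justifies AMP CGs as descriptions of data generating processes with selection bias.

How convincing the justification is depends on a number that Markov equivalence does not show, namely the fraction $\pi$ of the population that gets selected. We ask whether a better DAG than $G''$ could make the selection mild. We fix a Gaussian distribution $p$, and admit any DAG that produces $p$ and implies the separations of the CG. Its hidden nodes may be arbitrarily many, and their state spaces and deterministic relationships are unrestricted. The cost of $p$ is the infimum of $\log(1/\pi)$. We prove three results for CGs in which every cycle has either no undirected edge or at least four.
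\begin{itemize}
\item Selection can be dispensed with iff there is no undirected cycle.
\item If the errors are diagonally dominant and weakly correlated, then the cost is, up to constant factors, the weight of a minimum feedback set of undirected edges. The weights are the absolute partial correlations.
\item If the errors are diagonally dominant, then $G''$ attains the cost up to $o(n)$ as the largest partial correlation tends to zero, where $n$ is the number of variables. In particular, if every node has $d$ undirected edges with partial correlations $\pm\theta/d$, then the best $\pi$ is $(1-\theta)^{n/2+o(n)}$ as $d\to\infty$.
\end{itemize}
The last two are our main results. The difficulty is that deterministic nodes let a DAG produce a variable piece by piece. It may draw the magnitude of an error in response to one neighbor and, much later, its sign in response to another. So, the observed variables need not have a causal order. We recover a substitute for it from martingales.

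The closest earlier work, apart from \citet{P13}, is by \citet{L99}. He generates every hierarchical log-linear model by selection, and shows that his selection graph cannot generate all the Gaussian Markov distributions. \citet{AE} study the constraints that a given DAG imposes under selection. \citet{RS} describe the independence models of DAGs without deterministic nodes under marginalization and conditioning, and \citet{P14,P15} gives further justifications of CGs through selection. These works concern what can be generated. We know of no earlier bound on the selection probability that holds over all the DAGs explaining a CG. The question has an analog in physics, where \citet{M02} shows that local models of some quantum correlations need an exponentially small detection efficiency.

Our first result uses a device from elsewhere, namely rewiring two copies of a model. It underlies the inflation technique of \citet{WSF}, and \citet[Theorem 11]{RT} use it to characterize walk-summable matrices. Our upper bounds use the known decomposition of such matrices into pairwise terms \citep{MJW}.

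Section \ref{sec:prel} fixes the notation. Section \ref{sec:cost} defines the cost and bounds it from above. Section \ref{sec:mart} reduces an arbitrary DAG to a product of local factors. Sections \ref{sec:need}--\ref{sec:opt} prove the three results, and Section \ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:prel}

Throughout, $G$ is an AMP CG over a set $V$ of $n$ nodes, $E$ is its set of undirected edges, and $pa_G(A)$ is the set of parents of $A$. A node $B$ is a triplex node in a path if the path contains $A\ra B\la C$, $A\ra B-C$ or $A-B\la C$. A path is $Z$-open if
\begin{itemize}
\item each triplex node is in $Z$ or has a directed path to $Z$, and
\item each other node $B$ is outside $Z$, except when the path contains $A-B-C$ and $pa_G(B)\not\subseteq Z$.
\end{itemize}
For disjoint sets $X$, $Y$ and $Z$, we write $X\ci_G Y|Z$ if no $Z$-open path joins $X$ and $Y$.

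In a DAG this is d-separation, about which we use two facts \citep{LDLL}. First, $Z$ d-separates $X$ and $Y$ iff it separates them in the moral graph of the subgraph induced by $X\cup Y\cup Z$ and its ancestors. The moral graph joins any two members of a family, and a family is a node together with its parents. Second, d-separation implies conditional independence in every distribution generated by Markov kernels along the DAG. No density is needed for this.

Let $p$ be a regular Gaussian distribution with mean 0 that is Markovian wrt $G$. By \citet[Section 5]{AMP},
\begin{equation}\label{eq:sem}
A=\beta_A\,pa_G(A)+\epsilon^A\quad(A\in V),\qquad \epsilon\sim\mathcal N(0,\Omega^{-1}),
\end{equation}
where the off-diagonal entries of $\Omega$ vanish outside $E$. We rescale the variables so that $\Omega=I-R$ with $R$ having zero diagonal. For an edge $e=A-B$, the entry $R_e=R_{AB}$ is then the partial correlation of $\epsilon^A$ and $\epsilon^B$. We assume that $R_e\neq0$ for all $e\in E$, as is the case when $p$ is faithful to $G$. We denote by $|R|$ the matrix of absolute values, and put
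\[
r=\max_{A,B}|R_{AB}|,\qquad \theta=\max_A\sum_B|R_{AB}|.
\]
The errors are diagonally dominant if $\theta<1$. The feedback weight of $E_0\subseteq E$ is
\[
\fw(E_0)=\min\Big\{\sum_{e\in E_0\setminus F}|R_e| : F\subseteq E_0\text{ is a forest}\Big\}.
\]

The EAMP CG $G'$ has the directed edges of $G$, an edge $\epsilon^A\ra A$ for each $A\in V$, and an edge $\epsilon^A-\epsilon^B$ in place of each edge $A-B$. For $Z\subseteq V$, let $Z^+=Z\cup\{\epsilon^A:\{A\}\cup pa_G(A)\subseteq Z\}$. \citet[Theorem 1]{P13} shows that
\begin{equation}\label{eq:pena}
X\ci_G Y|Z\quad\text{iff}\quad X\ci_{G'}Y|Z^+.
\end{equation}

The \emph{blocks} $V_1,\ldots,V_m$ of $G$ are the connected components that remain when we delete $E$ and ignore directions. Note that $\epsilon^A$ is a linear function of the block of $A$. We call $G$ \emph{loose} if every simple cycle of its skeleton has either no undirected edge or at least four. Examples are the triangle-free undirected graphs, and the CGs obtained from them by giving each node its own DAG of ancestors.

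Contracting the blocks of a loose CG produces a simple triangle-free graph $\Gamma$ over $\{1,\ldots,m\}$, whose edges we identify with $E$. Moreover,
\begin{equation}\label{eq:sep}
V_i\ci_G V_j\,|\,V\setminus(V_i\cup V_j)\quad\text{if $i\ne j$ are not adjacent in $\Gamma$.}
\end{equation}
To see this, take a path from $V_i$ to $V_j$ and its first node $A$ outside $V_i$. This node is entered by an undirected edge, and its whole block is in the conditioning set. If the path continues with $A-C$ or $A\ra C$, it is blocked at $A$. If it continues with $A\la C$, it is blocked at $C$.

\section{Explanations and Their Cost}\label{sec:cost}

A \emph{process} consists of a finite DAG $H$ and a distribution $P$ generated by Markov kernels along $H$. The nodes are those in $V$, some hidden nodes, and a set $S$ of selection nodes. The state spaces are standard Borel. An individual is selected when all the nodes in $S$ take the value 1. We require this event to have probability $\pi>0$, and call $\pi$ the \emph{rate} of the process. Let $Q$ denote $P$ conditioned on selection. For $Z\subseteq V$, let $D(Z)$ be the set of nodes determined by $Z$, i.e. equal $Q$-almost surely to a measurable function of $Z$.

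The process \emph{explains} $p$ if
\begin{itemize}
\item the marginal of $Q$ over $V$ is $p$, and
\item whenever $X\ci_G Y|Z$, some set $D$ with $Z\cup S\subseteq D\subseteq D(Z)$ d-separates $X$ and $Y$ in $H$.
\end{itemize}
The second condition asks that the independencies follow from the graph and the deterministic relationships, and not from a fine-tuning of the parameters \citep[cf.][]{WS}. Leaving the choice of $D$ free only strengthens our lower bounds. In particular, the condition holds for every DAG with deterministic nodes that is Markov equivalent to $G$ in the sense of \citet{P13}. We define
\[
\cost(p)=\inf\{\log(1/\pi):\text{some process with rate $\pi$ explains $p$}\}.
\]
Counting selection nodes would not be informative, since one can always hide them and select on their conjunction instead.

Our upper bounds use the following DAG $H_F$, where $F\subseteq E$ is a forest.

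\begin{center}
\begin{tabular}{ll}
1 & Start from $G'$, and choose a root in each tree of $F$\\
2 & For each $A-B$ in $F$, orient $\epsilon^A-\epsilon^B$ away from the root\\
3 & For each $e=A-B$ in $E\setminus F$, replace $\epsilon^A-\epsilon^B$ with $\epsilon^A\ra S_e\la\epsilon^B$
\end{tabular}
\end{center}

Thus, $H_\emptyset$ is the DAG $G''$ of \citet{P13}. When $I-|R|$ is positive definite, the strictly concave function $\sum_A\log s_A-\frac12s^T(I-|R|)s$ has a unique maximizer over the positive vectors. It satisfies
\begin{equation}\label{eq:s}
\frac1{s_A}=s_A-\sum_B|R_{AB}|s_B\qquad(A\in V),
\end{equation}
and we put
\[
c_0(p)=\sum_A\log s_A+\tfrac12\log\det\Omega.
\]

\begin{lemma}\label{lem:upper}
\textup{(a)} If $E$ is a forest, then a process without selection nodes explains $p$.

\textup{(b)} If $\theta<1$, then $\cost(p)\le\fw(E)/(1-\theta)$.

\textup{(c)} If $I-|R|$ is positive definite, then a process on $G''$ explains $p$ with rate $\exp(-c_0(p))$.
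\end{lemma}

\begin{proof}
Let each $A\in V$ obey its equation in \eqref{eq:sem}, so that $Z^+\subseteq D(Z)$. An error node has at most one parent in $H_F$ and none in $G'$. So, it is not a triplex node in any path of either graph. A node of $V$ has the same edges and descendants in both graphs. Hence, undoing lines 2 and 3 turns a $(Z^+\cup S)$-open path of $H_F$ between nodes of $V$ into a $Z^+$-open path of $G'$. By \eqref{eq:pena}, the process explains $p$ provided that the selected errors have distribution $\mathcal N(0,\Omega^{-1})$.

A Gaussian distribution whose precision matrix is supported on a forest factorizes along the rooted forest. Taking $F=E$ proves (a).

For (b), let $F$ attain $\fw(E)$. For $e=A-B$ outside $F$, let $u_e^T\epsilon=\epsilon^A-\sgn(R_e)\epsilon^B$, and let $S_e=1$ with probability $\exp(-\frac12|R_e|(u_e^T\epsilon)^2)$. Before selection, give the errors the precision matrix $\Omega-\sum_{e\notin F}|R_e|u_eu_e^T$. It is supported on $F$, and its eigenvalues are at least $1-\theta$ by diagonal dominance. The selected errors have precision $\Omega$. Since $\E_P(u_e^T\epsilon)^2\le2/(1-\theta)$, Jensen's inequality gives $\log\pi\ge-\fw(E)/(1-\theta)$.

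For (c), draw the errors independently with variances $s_A^2$, and let $S_e=1$ with probability
\[
\exp\Big(-\tfrac12|R_e|s_As_B\big(\epsilon^A/s_A-\sgn(R_e)\epsilon^B/s_B\big)^2\Big).
\]
By \eqref{eq:s}, the selected errors have precision $\Omega$. The rate is the ratio of the normalizing constants, which is $(\det\Omega)^{-1/2}\prod_As_A^{-1}$.
\end{proof}

\section{From DAGs to Martingales}\label{sec:mart}

From now on, $G$ is loose. In this section and in Lemmas \ref{lem:forest} and \ref{lem:most}, we fix a process with rate $\pi$ that explains $p$. We also fix a \emph{reference distribution} $\mu$, by which we mean a regular Gaussian distribution over $V$ with mean 0 and independent blocks. Expectations are wrt $\mu$ unless otherwise indicated, and identities hold almost surely.

The next lemma removes the hidden nodes. It says that the blocks are revealed in finitely many steps, and that each step extends one block while looking at no more than one adjacent block.

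\begin{lemma}\label{lem:normal}
There are filtrations $(\F^i_t)_{t=0}^T$ for $1\le i\le m$, with $\F^i_0$ trivial and $\F^i_T=\sigma(V_i)$, and there are an index $i(t)$, a set $c(t)\ni i(t)$ and a function $f_t>0$ for each $1\le t\le T$, with the following properties. Here, $\F_t=\bigvee_i\F^i_t$.
\begin{enumerate}
\item[(a)] The set $c(t)$ is a singleton or an edge of $\Gamma$, and $\F^i_t=\F^i_{t-1}$ for all $i\ne i(t)$.
\item[(b)] The function $f_t$ is measurable wrt $\bigvee_{i\in c(t)}\F^i_t$, and $\E[f_t|\F_{t-1}]\le1$.
\item[(c)] $\prod_tf_t=\pi\,dp/d\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep only the nodes in $V\cup S$ and their ancestors, and let $M$ be the resulting moral graph. The \emph{scope} $\kappa(W)$ of a node $W$ is the set of indexes $i$ such that some path in $M$ joins $W$ to $V_i$ and has no node in $D(V\setminus V_i)$. The scope of a set of nodes is the union of their scopes. Since $p$ is regular, $\kappa(A)=\{i\}$ for $A\in V_i$. Also, $\kappa(S)=\emptyset$. We make three observations.

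First, the scope of a complete set of $M$ is empty, a singleton or an edge of $\Gamma$. Indeed, if it contains $i\ne j$, then some path in $M$ joins $V_i$ and $V_j$ and avoids $D(V\setminus(V_i\cup V_j))$. So, the process does not imply the separation in \eqref{eq:sep}, and $i$ and $j$ must be adjacent. Now recall that $\Gamma$ has no triangle.

Second, a node $W\in D(V)$ is determined by the blocks in its scope. To see this, let $i\notin\kappa(W)$ and suppose that $W\notin D(V\setminus V_i)$. Then, $D(V\setminus V_i)$ separates $W$ from $V_i$ in $M$. This set contains $S$, so $W$ is independent of $V_i$ given $V\setminus V_i$ under $Q$. The distribution of $W$ given $V$ is a point mass. Hence, so is its distribution given $V\setminus V_i$, which is a contradiction. Thus, $W\in D(V\setminus V_i)$ for all $i\notin\kappa(W)$. Embed the state space of $W$ in $[0,1]$ and write $W=g(V)$. As $p$ and $\mu$ are equivalent, averaging $g$ over any such block $V_i$ under $\mu$ leaves $g$ unchanged. Averaging over all of them proves the observation.

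Call $W$ \emph{public} if $W\in D(V)$ and $|\kappa(W)|\le1$, and \emph{private} otherwise. Our third observation is that if $W$ is private and $W'$ is adjacent to it in $M$, then $\kappa(W')\subseteq\kappa(W)$. If $|\kappa(W)|=2$, this follows from the first observation. Otherwise $W\notin D(V)$, and any path that witnesses $i\in\kappa(W')$ yields one for $W$. Consequently, adjacent private nodes have equal scopes, and a private member of a family has the scope of the whole family.

A public node with empty scope takes a single value under $Q$. Call such a node \emph{constant}. The selection nodes are constant. As in \citet[Lemma 3]{AE}, delete the edges out of the constant nodes, and plug their values under $Q$ into the kernels of their former children. Let $H'$ and $P'$ be the resulting DAG and distribution. Let $\Sigma$ be the event that all the constant nodes take their values under $Q$. The restrictions of $P$ and $P'$ to $\Sigma$ coincide, and they equal $\pi Q$.

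Fix a topological order of $H$, and let $W_1,\ldots,W_T$ be the public nodes in this order. Let $c(t)$ be the scope of the family of $W_t$ in $H$, or $\{1\}$ if that scope is empty. Let $i(t)$ be the element of $\kappa(W_t)$, or any element of $c(t)$ if $W_t$ is constant. Under $Q$, we have $W_t=g_t(V_{i(t)})$ for some function $g_t$. We take $g_t$ to be a coordinate projection if $W_t\in V$, and a constant if $W_t$ is constant. Let $\F^i_t$ be generated by the $g_u(V_i)$ with $u\le t$ and $i(u)=i$. Then, (a) holds.

We claim that, under $P'$, the node $W_t$ depends on $W_1,\ldots,W_{t-1}$ only through the $W_u$ with $i(u)\in c(t)$. Consider the moral graph of the subgraph of $H'$ induced by $W_t$ and all the nodes preceding it. It is a subgraph of $M$. Follow any path in it from $W_t$ until the path first meets another public node $W_u$. It suffices to show that $i(u)\in c(t)$. Let $K$ be the scope of the family of $W_t$. The second node of the path is a parent of $W_t$, so all the private nodes met have scope $K$. If $W_u$ is not constant, then $\kappa(W_u)\subseteq K$, because $W_u$ is a parent of $W_t$ or is adjacent to one of these private nodes. If $W_u$ is constant, then it has no children in $H'$. So, it is reached from one of its parents, which must be private. Then, its family has scope $K$, and $c(u)=c(t)$. This proves the claim.

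Finally, let $\nu$ be the image of $\mu$ under $(g_1,\ldots,g_T)$. Let $P'_t$ and $\nu_t$ be the conditional distributions of $W_t$ given $W_1,\ldots,W_{t-1}$ under $P'$ and $\nu$. Both depend only on the $W_u$ with $i(u)\in c(t)$, by the claim and by the independence of the blocks under $\mu$. Write $P'_t$ as $f_t\nu_t$ plus a singular part. The density and a $\nu_t$-null set carrying the singular part can be chosen jointly measurable in $W_t$ and those $W_u$ \citep[Chapter 1]{K17}. Viewed as a function of $V$, the density $f_t$ satisfies (b).

Outside a $\nu$-null set, the marginal of $P'$ over the public nodes has density $\prod_tf_t$ wrt $\nu$. On the other hand, $\nu$ is concentrated on $\Sigma$, where that marginal is $\pi$ times the image of $p$. As the public nodes include $V$, this gives (c). Since $dp/d\mu>0$, each $f_t$ is positive.
\end{proof}

The \emph{steps of} an edge $e$ are the $t$ with $c(t)=e$. We define the factor and the \emph{load} of $e$ as
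\[
\phi_e=\prod_{t:\,c(t)=e}f_t,\qquad \ell_e=-\E\log\phi_e.
\]
We say that an integrable function $w$ \emph{ignores} $e$ if $\E[w|\F_t]=\E[w|\F_{t-1}]$ at every step $t$ of $e$. If $e$ joins $V_i$ and $V_j$, a \emph{coupling} for $e$ is a function $w(V_i,V_j)\ge0$ with $\E[w|V_i]=\E[w|V_j]=1$.

\begin{lemma}\label{lem:load}
Let $e=A-B$ with $A\in V_i$ and $B\in V_j$. There are integrable functions $a_e$ and $b_e$ such that
\begin{equation}\label{eq:bilinear}
\log\phi_e=R_e\epsilon^A\epsilon^B+a_e(V_i)+b_e(V_j).
\end{equation}
Moreover, if a coupling $w$ for $e$ ignores $e$, then $\ell_e\ge R_e\E[w\epsilon^A\epsilon^B]$. In particular, $\ell_e\ge0$.
\end{lemma}

\begin{proof}
The function $\log(dp/d\mu)$ is the sum of the terms $R_e\epsilon^A\epsilon^B$ over $E$ and of quadratic functions of single blocks. Each $\log f_t$ has an integrable positive part by Lemma \ref{lem:normal}(b), and their sum is integrable by Lemma \ref{lem:normal}(c). So, each of them is integrable. Take logarithms in Lemma \ref{lem:normal}(c), and then conditional expectations given $V_i\cup V_j$. Every term other than $\log\phi_e$ and $R_e\epsilon^A\epsilon^B$ becomes a function of at most one of the two blocks. This proves \eqref{eq:bilinear}. It follows that every coupling $w$ satisfies
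\begin{equation}\label{eq:coupling}
\E[w\log\phi_e]=-\ell_e+R_e\E[w\epsilon^A\epsilon^B].
\end{equation}

Now let $w$ ignore $e$, and consider
\[
\E[w|\F_t]\prod_{u\le t:\,c(u)=e}f_u.
\]
At a step of $e$ only the product changes, and at any other step only the first factor does. So, this is a nonnegative supermartingale that starts at 1. Hence $\E[w\phi_e]\le1$, and $\E[w\log\phi_e]\le0$ by Jensen's inequality. Now apply \eqref{eq:coupling}. The last statement is the case $w=1$.
\end{proof}

\section{Selection Cannot Be Avoided}\label{sec:need}

For $z\in\{-1,1\}^E$, let $\Omega_z$ be obtained from $\Omega$ by replacing each $R_e$ with $z_eR_e$. The following theorem makes no assumption on the size of the correlations.

\begin{theorem}\label{the:need}
Let $G$ be loose.

\textup{(a)} If a process with rate $\pi$ explains $p$, then every $\Omega_z$ is positive definite and $\pi^4\le\det\Omega_z/\det\Omega$.

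\textup{(b)} Some process explains $p$ iff $I-|R|$ is positive definite.

\textup{(c)} Some process with rate 1 explains $p$ iff $E$ is a forest.
\end{theorem}

\begin{proof}
Let $x$ and $\bar x$ be independent samples of $\mu$, with errors $\epsilon$ and $\bar\epsilon$. If $t$ is a step of an edge $e=\{i,j\}$ with $z_e=-1$, put $\tilde f_t=f_t(x_i,\bar x_j)f_t(\bar x_i,x_j)$. Otherwise, put $\tilde f_t=f_t(x)f_t(\bar x)$. Given the first $t-1$ steps of both samples, the two factors of $\tilde f_t$ are independent and have means at most 1. Hence, $\E\prod_t\tilde f_t\le1$. By Lemma \ref{lem:normal}(c) and \eqref{eq:bilinear},
\[
\prod_t\tilde f_t=\pi^2\frac{dp}{d\mu}(x)\frac{dp}{d\mu}(\bar x)\exp\Big(-\sum_{e=A-B:\,z_e=-1}R_e(\epsilon^A-\bar\epsilon^A)(\epsilon^B-\bar\epsilon^B)\Big).
\]
For two independent samples of $p$, the difference $\epsilon-\bar\epsilon$ is distributed as $\sqrt2\epsilon$. So, $\E\prod_t\tilde f_t$ equals $\pi^2(\det\Omega/\det\Omega_z)^{1/2}$ if $\Omega_z$ is positive definite, and is infinite otherwise. This proves (a). Taking $z_e=\sgn(R_e)$ and using Lemma \ref{lem:upper}(c) proves (b).

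The if part of (c) is Lemma \ref{lem:upper}(a). Conversely, let $\pi=1$. The positive supermartingale $\prod_{u\le t}f_u$ ends with mean 1, so $\E[f_t|\F_{t-1}]=1$ for all $t$. Then $\E\prod_t\tilde f_t=1$, i.e. $\det\Omega_z=\det\Omega$ for all $z$. Suppose that $C$ is a cycle in $E$. The average of $\det\Omega_z\prod_{e\in C}z_e$ over all $z$ is then 0. Expand the determinant over permutations. A permutation survives the averaging iff it traverses $C$ in one of the two directions and is an involution on the other nodes. So, the average is $\pm2\prod_{e\in C}R_e$ times the average of the principal minor of $\Omega_z$ on the nodes outside $C$. These minors are positive by (a), the empty minor being 1. This is a contradiction.
\end{proof}

The bound in (a) can be far from the truth. When all the $R_e$ are positive it says nothing, since then $\log\det\Omega_z\ge\log\det\Omega$ by the series $\log\det(I-R)=-\sum_k\operatorname{tr}(R^k)/k$. The next two sections give tight bounds for all signs.

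\section{The Cost Is a Feedback Weight}\label{sec:fw}

Let $\sigma_A$ be the standard deviation of $\epsilon^A$ under $\mu$, and let $\xi^A=\epsilon^A/\sigma_A$. By Lemma \ref{lem:load}, an edge has a large load if its two errors can be made correlated without using its own steps. We now find such an edge in every cycle. The idea is to look at the last node of the cycle to be half revealed. Its two edges cannot both own most of what remains to be revealed about it.

\begin{lemma}\label{lem:forest}
The edges $e=A-B$ with $\ell_e<|R_e|\sigma_A\sigma_B/500$ form a forest.
\end{lemma}

\begin{proof}
Let $y^A=\max(-3,\min(3,\xi^A))$. Direct integration gives
\[
\E y^A=0,\qquad\E(y^A)^2>0.99,\qquad\E|\xi^A-y^A|<0.001.
\]
Let $y^A_t=\E[y^A|\F_t]$, which is a function of the block of $A$. Let $\tau_A$ be the first $t$ with $\E(y^A_t)^2\ge1/2$. This time is not random, and the step $\tau_A$ extends the block of $A$. Hence, $\tau_A\ne\tau_B$ for every edge $A-B$.

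Take a cycle in $E$, and a node $A$ in it with the largest $\tau_A$. Write $y_t=y^A_t$ and $\Delta_t=y_t-y_{t-1}$. By the orthogonality of martingale increments, $\sum_{t\ge\tau_A}\E\Delta_t^2>0.49$. The two edges of the cycle at $A$ have disjoint sets of steps. So, for one of them, say $e=A-B$, the set $J=\{t\ge\tau_A:c(t)\ne e\}$ satisfies
\[
v:=\sum_{t\in J}\E\Delta_t^2>0.245.
\]
Note that $\tau_B<\tau_A$.

Let $d_t=\sum_{u\in J,\,u\le t}\Delta_u$. Let $\zeta$ be the first $t$ with $|d_t|>6$, or $T$ if there is none. Since $|\Delta_t|\le6$, we have $|d_\zeta|\le12$. By orthogonality,
\[
v':=\E d_\zeta^2=\sum_{t\in J}\E[\Delta_t^2 1_{t\le\zeta}]=\E[d_\zeta\,y^A].
\]
Moreover, as $|y^A|\le3$,
\[
v-v'\le\E(y_T-y_\zeta)^2\le9\,\mu(\zeta<T)\le9v'/36.
\]
Therefore, $v'\ge4v/5>0.196$.

Put $h=d_\zeta/12$ and $g=y^B_{\tau_B}/3$. They are functions of the blocks of $A$ and $B$, respectively. Both have mean 0 and are bounded by 1 in absolute value. Also,
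\[
\E[h\xi^A]>0.196/12-0.001>0.015,\qquad \E[g\xi^B]\ge1/6-0.001>0.16.
\]
So, $w=1+\sgn(R_e)gh$ is a coupling for $e$, and
\[
\E[w|\F_t]=1+\sgn(R_e)\,\E[g|\F_t]\,d_{\min(t,\zeta)}/12.
\]
For $t<\tau_A$, the last factor is 0. For $t\ge\tau_A-1$, we have $\E[g|\F_t]=g$. Hence, $\E[w|\F_t]$ changes only at steps in $J$, and $w$ ignores $e$. By Lemma \ref{lem:load}, $\ell_e\ge0.0024\,|R_e|\sigma_A\sigma_B$. Thus, every cycle has an edge outside the set in the statement.
\end{proof}

\begin{theorem}\label{the:fw}
Let $G$ be loose, and let $E_0$ be the set of edges $A-B$ such that the correlation of $\epsilon^A$ and $\epsilon^B$ under $p$ is at most $10^{-3}$ in absolute value. Then, $\cost(p)\ge10^{-3}\fw(E_0)$.
\end{theorem}

\begin{proof}
Take any process that explains $p$, and let $\mu$ be the product of the marginals of $p$ over the blocks. Then, $\sigma_A^2=(\Omega^{-1})_{AA}\ge1/\Omega_{AA}=1$. Let $E_1$ consist of the edges of $E_0$ outside the forest of Lemma \ref{lem:forest}, so that $\sum_{e\in E_1}|R_e|\ge\fw(E_0)$. The density wrt $\mu$ of the marginal of $p$ over two adjacent blocks is a coupling. So, for $e=A-B$ in $E_1$, equation \eqref{eq:coupling} gives
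\[
\E_p\log\phi_e=-\ell_e+R_e\E_p[\epsilon^A\epsilon^B]\le-\Big(\frac1{500}-\frac1{1000}\Big)|R_e|\sigma_A\sigma_B\le-10^{-3}|R_e|.
\]
Let $\psi$ be the product of the $f_t$ with $c(t)\notin E_1$. By Lemma \ref{lem:normal}(c) and then (b),
\[
\E_p\Big[\pi\Big/\prod_{e\in E_1}\phi_e\Big]=\E\psi\le1.
\]
By Jensen's inequality, $\log\pi\le\sum_{e\in E_1}\E_p\log\phi_e\le-10^{-3}\fw(E_0)$.
\end{proof}

If $\theta<1$, then the entries of $|R|^k$ are at most $r\theta^{k-1}$ for $k\ge1$. So, the off-diagonal entries of $\Omega^{-1}=\sum_{k\ge0}R^k$ are at most $r/(1-\theta)$ in absolute value, and so are the correlations of the errors. Combining Theorem \ref{the:fw} with Lemma \ref{lem:upper}(b), we obtain our first main result.

\begin{corollary}\label{cor:fw}
If $G$ is loose, $\theta<1$ and $r\le10^{-3}(1-\theta)$, then
\[
10^{-3}\fw(E)\le\cost(p)\le\frac{\fw(E)}{1-\theta}.
\]
\end{corollary}

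The constants do not depend on the number of nodes, the degrees or the lengths of the cycles. For instance, the cost of a single cycle is of the order of its smallest absolute partial correlation, however long the cycle is. A square grid with a fixed small partial correlation on each edge can only be explained with rate $e^{-\Theta(n)}$ or less. In all cases, it is optimal up to a constant factor to orient a maximum weight spanning forest of the errors and to select on the other edges.

\section{The DAG $G''$ Is Asymptotically Optimal}\label{sec:opt}

To get the exact exponent, we need couplings with correlation close to 1. The following lemma provides them for all but a bounded number of edges per node.

\begin{lemma}\label{lem:most}
For every $\eta\in(0,1)$ there is a number $N(\eta)$, depending on $\eta$ only, such that all but at most $nN(\eta)$ edges $e=A-B$ satisfy $\ell_e\ge(1-\eta)|R_e|\sigma_A\sigma_B$.
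\end{lemma}

\begin{proof}
Split the real line into consecutive intervals $I_1,\ldots,I_k$ of equal standard Gaussian probability. Let $m_a$ be the conditional mean of a standard Gaussian on $I_a$, so that $m_{k+1-a}=-m_a$. Fix $k$ such that $\frac1k\sum_am_a^2\ge1-\eta/2$. Let $\delta>0$ be a number to be chosen below.

For a node $A$, let $x_t$ be the vector with coordinates $\mu(\xi^A\in I_a|\F_t)$. It is a martingale in the probability simplex. So, $\sum_t\E\|x_t-x_{t-1}\|^2\le1$ in the Euclidean norm. Say that $A$ \emph{marks} an edge if the steps of the edge contribute more than $\delta^3$ to this sum. Each node marks at most $\delta^{-3}$ edges.

Let $e=A-B$ be marked by neither $A$ nor $B$. Put
\[
d_t=\sum_{u\le t:\,c(u)=e}(x_u-x_{u-1}).
\]
Let $\zeta$ be the first $t$ with $\|d_t\|>\delta$, or $T$ if there is none, and define
\[
h_a=\frac{(x_\zeta-d_\zeta)_a+\delta}{1+k\delta}\qquad(1\le a\le k).
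\]
These are functions of the block of $A$, with $\sum_ah_a=1$ and $\E h_a=1/k$. They ignore $e$, because the martingale $x_t-d_t$ does not change at the steps of $e$. They are also nonnegative. This is clear if $\|d_\zeta\|\le\delta$. Otherwise, $\zeta$ is a step of $e$, so $x_\zeta-d_\zeta=x_{\zeta-1}-d_{\zeta-1}$, and $\|d_{\zeta-1}\|\le\delta$.

By Doob's maximal inequality, the event $\max_t\|d_t\|>\delta$ has probability at most $\delta^3/\delta^2=\delta$. Outside this event $\zeta=T$, and $h_a$ is within $(k+2)\delta$ of the indicator of $\xi^A\in I_a$. Since $0\le h_a\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:label}
\big|\E[h_a\xi^A]-m_a/k\big|\le(k+2)\delta+\sqrt\delta.
\end{equation}

Construct $h'_1,\ldots,h'_k$ from $B$ in the same way. Put $w=k\sum_ah_ah'_a$ if $R_e>0$, and $w=k\sum_ah_ah'_{k+1-a}$ if $R_e<0$. Then, $w$ is a coupling for $e$. It ignores $e$, because $\E[h_ah'_b|\F_t]=\E[h_a|\F_t]\,\E[h'_b|\F_t]$ by the independence of the blocks. By \eqref{eq:label}, we can choose $\delta$, depending on $k$ and $\eta$ only, so that
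\[
\sgn(R_e)\E[w\xi^A\xi^B]\ge\frac1k\sum_am_a^2-\frac\eta2\ge1-\eta.
\]
Lemma \ref{lem:load} completes the proof, with $N(\eta)=\delta^{-3}$.
\end{proof}

Our second main result compares every process with the one on $G''$ in Lemma \ref{lem:upper}(c).

\begin{theorem}\label{the:opt}
If $G$ is loose and $\theta<1$, then for all $\eta\in(0,1)$
\[
c_0(p)-\frac{\eta+rN(\eta)}{1-\theta}\,n\le\cost(p)\le c_0(p).
\]
In particular, $(c_0(p)-\cost(p))/n\to0$ uniformly as $r\to0$ with $\theta$ bounded away from 1.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lem:upper}(c). For the lower bound, take any process that explains $p$. Let $\mu$ make the errors independent with standard deviations $\sigma_A=s_A$, where $s$ solves \eqref{eq:s}. Multiplying \eqref{eq:s} by $s_A$ and summing gives $n=\sum_As_A^2-2\sum_{e=A-B}|R_e|s_As_B$. Hence,
\[
\E\log\frac{dp}{d\mu}=c_0(p)+\frac n2-\frac12\sum_As_A^2=c_0(p)-\sum_{e=A-B}|R_e|s_As_B.
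\]
Now take logarithms and expectations in Lemma \ref{lem:normal}(c). As $\E\log f_t\le0$ for all $t$, we can drop the steps that belong to no edge. We obtain
\[
\log(1/\pi)\ge c_0(p)-\sum_{e=A-B}\big(|R_e|s_As_B-\ell_e\big).
\]
Equation \eqref{eq:s} at the largest $s_A$ shows that $s_A^2\le1/(1-\theta)$ for all $A$. Since $\sum_e|R_e|\le n$, the edges that satisfy the inequality in Lemma \ref{lem:most} contribute at most $\eta n/(1-\theta)$ to the last sum. Each other edge contributes at most $r/(1-\theta)$, because $\ell_e\ge0$.
\end{proof}

\begin{corollary}\label{cor:regular}
Fix $\theta\in(0,1)$. Let $G$ be loose, let every node have $d$ undirected edges, and let $|R_e|=\theta/d$ for all $e$. Then, as $d\to\infty$,
\[
\cost(p)=\frac n2\Big(\log\frac1{1-\theta}+o(1)\Big),
\]
and a process on $G''$ attains this exponent.
\end{corollary}

\begin{proof}
Equation \eqref{eq:s} is solved by $s_A^2=1/(1-\theta)$. The eigenvalues of $R$ lie in $[-\theta,\theta]$, their sum is 0, and the sum of their squares is $n\theta^2/d$. So, $\log\det\Omega=O(n/d)$. Now apply Theorem \ref{the:opt}.
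\end{proof}

For example, let $G$ be the complete bipartite graph with $d$ nodes on each side, and let $R_e=3/(4d)$. The eigenvalues of $\Omega$ are $1/4$, $7/4$ and 1, the first two being simple. Thus, $p$ differs from the standard Gaussian distribution in only two directions. Nevertheless, every DAG that explains $p$ selects at most a fraction $2^{-n+o(n)}$ of the population, and $G''$ achieves this.

\section{Conclusions}\label{sec:conc}

We have measured the selection bias that it takes to give a Gaussian AMP CG a DAG as its origin. For loose CGs, no choice of hidden nodes or deterministic relationships removes the selection when there is an undirected cycle. For diagonally dominant and weakly correlated errors, the cost is the feedback weight up to constant factors, and the construction of \citet{P13} has the optimal exponent in the limit. So, the data generating process behind an AMP CG may have to discard all but an exponentially small part of its population. These are statements about a given distribution. The independence model alone forces no fixed cost, since the partial correlations can be made as small as we like.

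Two questions remain open. First, we have not optimized the constant $10^{-3}$, and we do not know whether Corollary \ref{cor:fw} holds without the bound on $r$, with constants that depend on $\theta$. Second, we do not know what replaces the feedback weight in CGs that are not loose. Some change is needed, because a complete undirected graph has many cycles but needs no selection. A weighted distance to chordality is a natural candidate for undirected graphs.

\end{document}
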